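# The Root Relaxation Sets the Approximation Threshold of $\ell_0$-Penalized Problems for Generic Losses and Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-Bound solvers for $\ell_0$-penalized problems start from the convex relaxation in which the regularizer is replaced by its biconjugate. We show that, in the worst case, no tractable bound is better. Our main result converts the relaxation gap of an arbitrary instance into an NP-hardness gap of the same size. We then give one rounding procedure that attains the worst relaxation gap for every family of smooth convex losses, using a number of convex refits independent of the dimension. For every such family and every coercive even convex penalty, this gap is therefore the exact polynomial-time approximation threshold. Beating it takes nearly exponential time under the Exponential Time Hypothesis. For logistic regression with ridge parameter $\sigma\to0$, the threshold is $(1+o(1))/\sqrt{\sigma\log(1/\sigma)}$.

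## 1 Introduction

We study problems of the form
$$
p=\min_{\mathbf x\in\mathbb R^n}F(\mathbf x),\qquad F(\mathbf x)\triangleq f(\mathbf{Ax})+\sum_{i=1}^n g(x_i),\qquad g(t)\triangleq\lambda\|t\|_0+h(t),\tag{1}
$$
where $\lambda>0$ and the loss $f$ and the penalty $h$ obey the following hypotheses.

- **(H0)** $f$ is closed, convex and nonnegative, and $\mathbf 0\in\operatorname{int}(\operatorname{dom}f)$.
- **(H1)** $h\ge h(0)=0$, and $h$ is finite at some positive point.
- **(H2)–(H5)** $h$ is, respectively, closed, convex, coercive and even.

These are the hypotheses of Elvira, Guyard and Herzet [7], except that we shift the loss to be nonnegative and do not require differentiability. They computed the biconjugate $g^{\star\star}$ in closed form and built a generic Branch-and-Bound (BnB) solver on it. At the root of the tree, their lower bound is
$$
r=\min_{\mathbf x\in\mathbb R^n}R(\mathbf x),\qquad R(\mathbf x)\triangleq f(\mathbf{Ax})+\sum_{i=1}^n g^{\star\star}(x_i).\tag{2}
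$$

The convexification in (2) looks at neither $f$ nor $\mathbf A$. This makes it generic, and raises the question of how much is lost. Tighter bounds that exploit the data are available, notably rank-one [2, 21] and semidefinite [4, 6, 11] relaxations. Can these, or any other polynomial-time method, offer a better guarantee than (2)?

Earlier work approaches this question from two sides. On the algorithmic side, randomized sparsification and rounding are analyzed in [16, 19], and bounds depending on the rank of $\mathbf A$ are given in [1, 22]. On the hardness side, sparse regression is NP-hard [15] and hard to approximate in a bicriteria sense [9]. Chen et al. [3] prove additive inapproximability for many losses with concave penalties. For least squares, Lin, Mirrokni and Woodruff [13] show under a Small-Set Expansion hypothesis that the output support must grow essentially linearly with the condition number. None of these works determines the best achievable ratio for (1) with a general loss.

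**Contributions.** To speak of ratios, we fix $\lambda$, $h$ and a family $\Phi$ of scalar losses such that

- **(H6)** every $\varphi\in\Phi$ is a convex non-constant function on $\mathbb R$ with infimum $0$ and an $L$-Lipschitz derivative.

The least-squares, logistic and squared hinge losses used in [7] all qualify. A *$\Phi$-instance* has a rational matrix $\mathbf A$ and a loss
$$
f(\mathbf w)=\sum_j\omega_j\varphi_j(w_j),\qquad\text{with}\quad\sum_j\omega_ja_{ji}^2\le1\ \text{ for all }i,\tag{3}
$$
where $\varphi_j\in\Phi$ and the weights $\omega_j$ are positive rationals. This covers unit-norm columns ($\omega_j=1$) and empirical risks with standardized features ($\omega_j=1/m$ for $m$ observations). The *worst root gap* is
$$
\Gamma\triangleq\inf\{\rho\ge1:\ p\le\rho\,r\ \text{ for every $\Phi$-instance}\}.
$$

We obtain three results.

First, relaxation gaps are computational gaps (Theorem 1). From any instance with values $r<p$, we build instances whose normalized optimum is close either to $r$ or to $p$, and for which deciding between the two is NP-hard. When $h$ grows superlinearly, this holds for every loss satisfying (H0), including nonsmooth and nonseparable ones.

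Second, one rounding procedure achieves the ratio $(1+\varepsilon)\Gamma$ for every $\Phi$ and $h$, without knowing $\Gamma$ (Theorem 2). Hence $\Gamma$ is the exact approximation threshold, both for bounding the optimum and for finding a solution (Theorem 3).

Third, we evaluate the threshold of logistic regression asymptotically, with its leading constant (Theorem 4). To first order it depends on $h$ only through the parameter $\tau$ of [7], and it is smaller than the bound given by the curvature of the loss by an unbounded factor.

Theorems 1 and 2 are modeled on the results of Raghavendra [17] and of Raghavendra and Steurer [18] for constraint satisfaction. There, the relaxation is semidefinite and the hardness comes from Unique Games. Here, the separable relaxation is already optimal and the reduction starts from 3-SAT.

**Outline.** Section 2 fixes the notation. Section 3 presents the reduction, and Section 4 characterizes the threshold. The main proofs are in the appendices.

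## 2 Notations and Conventions

An instance is a pair $\mathcal I=(f,\mathbf A)$, with values $p(\mathcal I)$ and $r(\mathcal I)$. Both minima are attained, since $F$ and $R$ are proper, closed and coercive. For a vector of any length we write $G(\mathbf x)=\sum_ig(x_i)$. The sum constrained in (3) is the *squared weighted norm* of column $i$. We set
$$
\tau\triangleq\inf_{t\ne0}\frac{g(t)}{|t|},
$$
which for even $h$ is the parameter $\sup\{z\ge0:h^\star(z)\le\lambda\}$ of [7]. We call $h$ *supercoercive* if $h(t)/|t|\to+\infty$ as $|t|\to\infty$. Any penalty containing a Big-M constraint or a ridge term is supercoercive.

To *approximate $p$ within $\rho$* is to output a number in $[p,\rho p]$. The objects $\lambda$, $h$ and $\Phi$ are fixed, and each reduction uses finitely many members of $\Phi$. We measure the cost of our algorithms by the number of convex problems solved. ETH denotes the Exponential Time Hypothesis.

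## 3 Relaxation Gaps Are Computational Gaps

### 3.1 Extensions of an Instance

An *$N$-fold extension* of $\mathcal I=(f,\mathbf A)$ is an instance in the variables $(\mathbf x^1,\dots,\mathbf x^N,\mathbf z)$ with objective
$$
\sum_{j=1}^N\Big[f(\mathbf{Ax}^j+\mathbf W_j\mathbf z)+G(\mathbf x^j)\Big]+f_0(\mathbf W_0\mathbf z)+G(\mathbf z).\tag{4}
$$
It consists of $N$ copies of $\mathcal I$ coupled by auxiliary features. We consider two settings.

- **(a)** $h$ is supercoercive, and the term $f_0$ is absent.
- **(b)** A function $\varphi$ as in (H6) is given, and $f_0$ is a sum of copies of $\varphi$ with positive rational weights.

**Theorem 1.** *Assume (H0)–(H4) and one of the settings (a), (b). Fix an instance $\mathcal I$ with rational $\mathbf A$, and $\varepsilon>0$. A polynomial-time algorithm maps each 3-CNF formula to an $N$-fold extension $\mathcal I'$ of $\mathcal I$, with rational matrices, such that:*

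1. *each column of the stacked matrix $(\mathbf W_1;\dots;\mathbf W_N)$ has squared Euclidean norm at most $\varepsilon$, and each column of $\mathbf W_0$ has squared weighted norm at most $\varepsilon$;*
2. *$N\,r(\mathcal I)\le r(\mathcal I')\le N(r(\mathcal I)+\varepsilon)$;*
3. *if the formula is satisfiable, then $p(\mathcal I')\le N(r(\mathcal I)+\varepsilon)$;*
4. *otherwise, $p(\mathcal I')\ge N(p(\mathcal I)-\varepsilon)$.*

*In setting (b), a formula of size $\nu$ yields an instance with $\nu^{1+o(1)}$ variables.*

The proof is in Appendix B. A relaxed solution of $\mathcal I$ is, up to a small error, an average of vectors whose mean cost under $g$ equals its cost under $g^{\star\star}$. Suppose that each copy of $\mathcal I$ uses one of these vectors. The loss then suffers from their fluctuation around the average. We design the auxiliary features so that a satisfying assignment cancels this fluctuation exactly, at negligible cost. If the formula is unsatisfiable, every affordable $\mathbf z$ leaves most copies almost unperturbed, and each of those must pay about $p(\mathcal I)$.

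### 3.2 Consequences for Lower Bounds

Consider any valid lower bound computable in polynomial time. It may well be exact on $\mathcal I$. On satisfiable formulas it is at most $N(r(\mathcal I)+\varepsilon)$, by item 3. Unless $\mathrm P=\mathrm{NP}$, it must therefore be at most $N(r(\mathcal I)+2\varepsilon)$ on some unsatisfiable ones. On those extensions it leaves open essentially the whole gap of (2).

**Corollary 1.** *Assume (H1)–(H4), with $h$ supercoercive. Let $\mathcal C$ be a set of losses satisfying (H0) that contains $(\mathbf w^1,\dots,\mathbf w^N)\mapsto\sum_jf(\mathbf w^j)$ whenever it contains $f$. Consider the instances with loss in $\mathcal C$ and a rational matrix whose columns have Euclidean norm at most one. If one of them satisfies $p>\rho r$, with $\rho\ge1$, then approximating $p$ within $\rho$ on these instances is NP-hard.*

*Proof.* Apply Theorem 1(a) to that instance, with $\varepsilon\le1$ so small that $\rho(r+\varepsilon)<p-\varepsilon$. The extensions belong to the class. Fix a rational $c$ strictly between these two numbers. Comparing the approximation with $cN$ decides satisfiability. ∎

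## 4 Characterization of the Approximation Threshold

Throughout this section we assume (H1)–(H6). Lemma 5 in Appendix D shows that $\Gamma$ is finite.

### 4.1 A Generic Rounding Procedure

For a set of indices $\mathcal S$, the *refit* on $\mathcal S$ is the convex problem
$$
P(\mathcal S)\triangleq\lambda|\mathcal S|+\min_{\operatorname{supp}\mathbf x\subseteq\mathcal S}\Big[f(\mathbf{Ax})+\sum_ih(x_i)\Big].
$$
Given $\varepsilon\in(0,1]$, let $J=\{t:g^{\star\star}(t)\le4\lambda/\varepsilon\}$, a compact interval. We use an integer $Q$ and a finite grid $\mathcal T\subset J$ containing $0$ and the endpoints of $J$. Both are specified in Appendix C and depend only on $(\varepsilon,L,\lambda,h)$. Starting from a point $\hat{\mathbf x}$, proceed as follows.

1. Let $\mathcal S_1=\{i:\hat x_i\notin J\}$ and set $\tilde x_i=\hat x_i$ on $\mathcal S_1$. Round every other coordinate independently to an adjacent grid point $\tilde x_i$, with $\mathbb E\tilde x_i=\hat x_i$.
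2. For each $t\in\mathcal T\setminus\{0\}$, order the class $\mathcal K_t=\{i:\tilde x_i=t\}$ uniformly at random, independently across classes.
3. For each choice of integers $j_t\in\{0,\dots,Q\}$, refit on the union of $\mathcal S_1$ and the first $\lfloor j_t|\mathcal K_t|/Q\rfloor$ elements of every class.
4. Return the best refit $\mathbf x^{\mathrm{out}}$.

**Theorem 2.** *For every $\Phi$-instance and every $\hat{\mathbf x}$ with $R(\hat{\mathbf x})<\infty$, the procedure solves at most $(Q+1)^{|\mathcal T|}$ refits and*
$$
\mathbb E\,F(\mathbf x^{\mathrm{out}})\le(1+\varepsilon)\,\Gamma\,R(\hat{\mathbf x}).
$$

The proof, in Appendix C, applies the definition of $\Gamma$ to a symmetrized instance that is never built. Grouping variables by their relaxed value and invoking the worst gap on a derived instance is an idea from [18]. Symmetrization plays a related role in [20].

### 4.2 The Threshold

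**Theorem 3.** *The following statements hold on $\Phi$-instances.*

1. *The root relaxation satisfies $r\le p\le\Gamma r$. For fixed $\varepsilon>0$, a constant number of convex problems yields a solution of expected value at most $(1+\varepsilon)\Gamma r$.*
2. *For every $\rho\in[1,\Gamma)$, approximating $p$ within $\rho$ is NP-hard.*
3. *Under ETH, for every $\rho\in[1,\Gamma)$ and $c<1$, no algorithm approximates $p$ within $\rho$ in time $2^{n^c}$ times a polynomial in the input size.*

*Proof.* Item 1 follows from the definition of $\Gamma$ and Theorem 2. For the others, take a $\Phi$-instance with $p>\rho r$. Choose $\varepsilon$ such that $\rho(r+\varepsilon)<p-\varepsilon$ and $(1+\max_j\omega_j)\varepsilon\le1$, and apply Theorem 1(b) with some $\varphi\in\Phi$. The extensions are $\Phi$-instances by item 1 of that theorem. An approximation within $\rho$ decides satisfiability, as in Corollary 1. Since $n=\nu^{1+o(1)}$, the algorithm of item 3 would do so in time $2^{o(\nu)}$. ∎

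A BnB solver can thus come arbitrarily close to the ratio $\Gamma$ at its root. Under ETH, certifying any smaller ratio requires more than $2^{n^c}$ nodes on some instances. This holds for all branching rules, cuts and relaxations that take polynomial time per node.

### 4.3 The Logistic Loss

Let $\Phi$ consist of the two functions $w\mapsto\log(1+\mathrm e^{\pm w})$, and set $\chi\triangleq\sqrt\lambda/\tau$.

**Theorem 4.** *As $\chi\to\infty$, uniformly in $\lambda$ and $h$,*
$$
\Gamma=(1+o(1))\,\frac{\chi}{\sqrt{\log\chi}}.
$$

The proof is in Appendix D. The values of $\tau$ in [7, Table 1] give $\chi=M/\sqrt\lambda$ for the constraint $|t|\le M$ and $\chi=\sqrt\lambda/\sigma$ for $h(t)=\sigma|t|$. For $h(t)=\sigma t^2/2$ they give $\chi=(2\sigma)^{-1/2}$, hence the formula in the abstract. The curvature $L=1/4$ alone yields only $\Gamma\le1+\chi/\sqrt2$ for large $\chi$, through Lemma 5.

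## 5 Conclusion

Treating the regularizer separately from the loss costs nothing in the worst case: the root relaxation of [7], followed by a generic rounding, attains the exact approximation threshold. Stronger relaxations remain useful on particular data, but a better guarantee for them must rely on assumptions beyond column normalization.

Some limitations remain. The constants in the reduction and in the number of refits are large. The threshold is characterized as a supremum, which we evaluate only for the logistic loss. Finally, Theorem 2 competes with the worst gap over weighted instances. If all weights must equal one and $h$ is supercoercive, Corollary 1 still gives the threshold for lower bounds, but we do not know whether rounding attains it.

## Appendix A. Technical Material

### A.1 Some Properties of $g^{\star\star}$

**Lemma 1.** *Under (H1)–(H4), we have $0<\tau<\infty$ and $\max(h(t),\tau|t|)\le g^{\star\star}(t)\le g(t)$. Under (H5) as well, $g^{\star\star}(t)=\tau|t|$ for $|t|<\lambda/\tau$.*

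*Proof.* A coercive convex function grows at least linearly, and $g\ge\lambda$ away from $0$, so $\tau>0$. Finiteness follows from (H1). Both $h$ and $\tau|\cdot|$ are closed convex minorants of $g$.

Now let $0<t<\lambda/\tau$ and $\tau'\in(\tau,\lambda/t)$. By evenness, some $t'>0$ satisfies $g(t')\le\tau't'$. Then $t'\ge\lambda/\tau'>t$, and convexity gives $g^{\star\star}(t)\le(t/t')g(t')\le\tau't$. Let $\tau'\downarrow\tau$. ∎

**Lemma 2.** *Assume (H0)–(H4) and let $\varepsilon>0$.*

*(i) There are $\mathbf c^1,\dots,\mathbf c^q\in\mathbb Q^n$, with average $\bar{\mathbf c}$, such that $f(\mathbf A\bar{\mathbf c})+\frac1q\sum_kG(\mathbf c^k)\le r+\varepsilon/2$.*

*(ii) There is $C_0>0$ such that $f(\mathbf{Ax}+\mathbf d)+G(\mathbf x)\ge p-\varepsilon/2-C_0\|\mathbf d\|_2$ for all $\mathbf x$ and $\mathbf d$.*

*Proof.* (i) Shrink a minimizer of $R$ slightly towards $\mathbf 0$. By convexity and (H0), we get $\hat{\mathbf x}$ with $R(\hat{\mathbf x})<r+\varepsilon/4$ and $\mathbf A\hat{\mathbf x}\in\operatorname{int}(\operatorname{dom}f)$, where $f$ is continuous.

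The epigraph of $g^{\star\star}$ is the closed convex hull of that of $g$. Hence, for each $i$ and any tolerance, some finitely supported law has mean $\hat x_i$ and mean cost at most $g^{\star\star}(\hat x_i)$, both up to that tolerance. Move its nonzero atoms slightly towards $0$ to make them rational, which does not increase $g$. Perturb its probabilities to make them rational too. The product of these laws is uniform on a finite list with repetitions, and this list is suitable.

(ii) There is $\zeta>0$ such that the left-hand side is at least $p-\varepsilon/2$ whenever $\|\mathbf d\|_2\le\zeta$. Otherwise we could find violations $(\mathbf x_k,\mathbf d_k)$ with $\mathbf d_k\to\mathbf 0$. Since $\tau\|\mathbf x_k\|_1\le p$, a subsequence converges, and closedness gives a point with $F\le p-\varepsilon/2$, a contradiction. The left-hand side is always nonnegative, so $C_0=(p+1)/\zeta$ works. ∎

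### A.2 Projection Games

A *game* consists of finite vertex sets $U,V$, finite label sets $\Sigma,\Xi$, and a random edge $e$ drawn from a finite set with rational probabilities. Each edge has endpoints $u\in U$ and $v\in V$, and carries a possibly partial map $\pi_e:\Sigma\to\Xi$. We require $u$ and $v$ each to be uniformly distributed.

A labeling $l$ *satisfies* $e$ if $\pi_e(l(u))=l(v)$. The *value* of the game is the largest probability that a labeling satisfies $e$. The game is *$\gamma$-smooth* if, conditionally on any $u$, any two distinct labels have a common image under $\pi_e$ with probability at most $\gamma$.

We use the following theorem of Moshkovitz and Raz [14].

> For every fixed $\delta>0$, a 3-CNF formula of size $\nu$ can be mapped in polynomial time to a bipartite graph with $\nu^{1+o(1)}$ edges carrying such maps, over label sets depending only on $\delta$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\delta$ of them.

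**Lemma 3.** *For fixed $\delta,\gamma>0$, 3-SAT reduces in polynomial time to distinguishing value $1$ from value at most $\delta$, in $\gamma$-smooth games with $|U|=|V|$ and label sets of constant size. Without the smoothness requirement, one can take $|U|=\nu^{1+o(1)}$.*

*Proof.* To *replicate* a game, replace each vertex by some copies and let the random edge choose a copy of each endpoint uniformly and independently. A labeling of the copies is a randomized labeling of the original game, so the value is unchanged. Smoothness is unchanged too. In the graph of [14], with a uniform edge, give each vertex as many copies as its degree. Both endpoints become uniform and $|U|=|V|=\nu^{1+o(1)}$.

For smoothness we use Khot's construction [12]. Let $D\ge1/\gamma$ be an integer. Draw a left vertex $(u_1,\dots,u_D)\in U^D$ and an index $i$ uniformly and independently, then an edge $e$ conditioned on its left endpoint being $u_i$. The right vertex records $i$, the other endpoint of $e$, and all $u_k$ with $k\ne i$. Left labels lie in $\Sigma^D$. The new map applies $\pi_e$ to coordinate $i$ and copies the others.

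Value $1$ is preserved. Conditioning on $i$ and $(u_k)_{k\ne i}$ shows that the value does not increase. Two labels that differ in coordinate $k$ can have a common image only if $i=k$, which gives smoothness. Replicating the left side $D$ times restores $|U|=|V|$. ∎

For $\mathbf z=(\mathbf z_u)_{u\in U}$ with $\mathbf z_u\in\mathbb R^\Sigma$, define vectors in $\mathbb R^\Xi$ by
$$
(\pi_e\mathbf z_u)(\xi)=\sum_{l:\,\pi_e(l)=\xi}z_{u,l},\qquad\bar{\mathbf z}_v=\mathbb E[\pi_e\mathbf z_u\mid v].
$$
The next lemma is a truncated form of the collision bound of [5].

**Lemma 4.** *If the value is at most $\delta$, then for all $\mathbf z$ and $B>0$,*
$$
\mathbb E\|\bar{\mathbf z}_v\|_2\le B\sqrt\delta+\mathcal E_B(\mathbf z),\qquad\mathcal E_B(\mathbf z)\triangleq\mathbb E\big[\|\pi_e\mathbf z_u\|_2\,1(\|\mathbf z_u\|_1>B)\big].
$$

*Proof.* Let $\mathbf z'_u$ be the entrywise absolute value of $\mathbf z_u$ if $\|\mathbf z_u\|_1\le B$, and $\mathbf 0$ otherwise. The triangle inequality gives $\mathbb E\|\bar{\mathbf z}_v\|_2\le\mathbb E\|\bar{\mathbf z}'_v\|_2+\mathcal E_B(\mathbf z)$.

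The vectors $\mathbf z'_u/B$ and $\bar{\mathbf z}'_v/B$ are nonnegative with sum at most one. Complete them to probability vectors and draw all labels independently from these. The random edge is satisfied with probability at least
$$
B^{-2}\,\mathbb E\langle\pi_e\mathbf z'_u,\bar{\mathbf z}'_v\rangle=B^{-2}\,\mathbb E\|\bar{\mathbf z}'_v\|_2^2.
$$
This is at most $\delta$, and the Cauchy–Schwarz inequality concludes. ∎

## Appendix B. Proof of Theorem 1

Write $p=p(\mathcal I)$ and $r=r(\mathcal I)$, and take $\mathbf c^k$ and $C_0$ from Lemma 2. Put $\mathbf d_k=\mathbf A(\bar{\mathbf c}-\mathbf c^k)$, so that $\sum_k\mathbf d_k=\mathbf 0$. Fix $\Delta>0$ with $\frac1q\sum_k\|\mathbf d_k\|_2^2\le\Delta^2$, and a rational $b>0$ with $g(b)<\infty$.

Let $Y=0$ in setting (a) and $Y=1+Lb^2/2$ in setting (b). Choose an integer $K\ge2(g(b)+Y)/\varepsilon$ and set
$$
C=K(p+1),\qquad C_1=C/\tau,\qquad\theta=\frac{\varepsilon b}{2C_0\Delta}.
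$$

### B.1 Controlling the Auxiliary Variables

We first find a constant $B$, independent of the game and of its label sets, such that
$$
G(\mathbf z)+f_0(\mathbf W_0\mathbf z)\le C|U|\quad\Longrightarrow\quad\mathcal E_B(\mathbf z)\le\theta/2.\tag{5}
$$
In both settings, the premise gives $\mathbb E\|\mathbf z_u\|_1\le C_1$.

*Setting (a).* Here we use a $\gamma$-smooth game, in the spirit of [10]. Expanding the square gives
$$
\mathbb E\big[\|\pi_e\mathbf z_u\|_2^2\mid u\big]\le\|\mathbf z_u\|_2^2+\gamma\|\mathbf z_u\|_1^2.
$$
By supercoercivity, there is $T>0$ such that $|t|\le\frac{\theta}{4C}g(t)$ for $|t|>T$. Splitting the entries of $\mathbf z_u$ at magnitude $T$ yields
$$
\|\mathbf z_u\|_2\le\sqrt{T\|\mathbf z_u\|_1}+\tfrac{\theta}{4C}G(\mathbf z_u).
$$
When $\|\mathbf z_u\|_1>B$, the first term is at most $\sqrt{T/B}\,\|\mathbf z_u\|_1$. Therefore
$$
\mathcal E_B(\mathbf z)\le\big(\sqrt{T/B}+\sqrt\gamma\big)C_1+\theta/4,
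$$
and (5) holds for $B$ large and $\gamma$ small.

*Setting (b).* Here smoothness of the game is not needed. Since $\varphi$ is convex and non-constant, there are $c>0$, $c'\ge0$ and a sign $\varsigma$ with $\varphi(t)\ge[c\varsigma t-c']_+$ for all $t$. Choose, in this order, rationals $\kappa$, $\alpha$ and $w_0$ such that
$$
0<\kappa\le\min(1,\varepsilon/2),\qquad0<\alpha\le\frac{c\kappa\theta}{16C},\qquad\varphi(w_0)\le\alpha^2.
$$
With $\mathbf s$ uniform on $\{\pm1\}^\Xi$ and independent of $e$, define
$$
f_0(\mathbf W_0\mathbf z)=\frac{\kappa|U|}{\alpha^2}\,\mathbb E\,\varphi\big(w_0\,m(\mathbf z)+\alpha\langle\mathbf s,\pi_e\mathbf z_u\rangle\big),\qquad m(\mathbf z)=\frac1{b|U|}\sum_{u,l}z_{u,l}.\tag{6}
$$
There is one row for each pair $(e,\mathbf s)$.

Under the premise of (5), $|m(\mathbf z)|\le C_1/b$. Put $c''=c'+c|w_0|C_1/b$ and $T=2c''/(c\alpha)$. For any $\mathbf y\in\mathbb R^\Xi$, the variable $Z=\langle\mathbf s,\mathbf y\rangle$ is symmetric, and $\mathbb E|Z|\ge\|\mathbf y\|_2/2$ by Khintchine's inequality. Symmetry and Jensen's inequality give
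$$
\mathbb E\,\varphi(w_0m(\mathbf z)+\alpha Z)\ge\tfrac12\mathbb E\big[c\alpha|Z|-c''\big]_+\ge\tfrac{c\alpha}4\big[\|\mathbf y\|_2-T\big]_+.
$$
Inserting this in (6), we obtain
$$
\mathbb E\big[\|\pi_e\mathbf z_u\|_2-T\big]_+\le\frac{4C\alpha}{c\kappa}\le\frac\theta4.
$$
By Markov's inequality, $\mathcal E_B(\mathbf z)\le\theta/4+TC_1/B$. Thus (5) holds for $B$ large.

### B.2 Construction

Apply Lemma 3 with $\delta=(\theta/2B)^2$, requiring $\gamma$-smoothness only in setting (a). Let $\mathcal P$ be the set of all maps $\Xi\to\{1,\dots,q\}$, as in the partition systems of [8]. For a constant integer $t$ chosen below, replicate each left vertex $t|\mathcal P|$ times and each right vertex $tK$ times. In the resulting game,
$$
N\triangleq|V||\mathcal P|=K|U|,\qquad\Pr(u\mid v)\le1/t.
$$
Index the copies of $\mathcal I$ by $(v,\psi)\in V\times\mathcal P$ and set
$$
\mathbf W_{v,\psi}\,\mathbf z=\frac1b\sum_{\xi\in\Xi}\bar z_v(\xi)\,\mathbf d_{\psi(\xi)}.
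$$
The data are rational, the construction takes polynomial time, and there are $O(|U|)$ variables. This gives the size claim in setting (b).

For a uniform $\psi$, the vectors $\mathbf d_{\psi(\xi)}$ are independent and centered. Hence
$$
\mathbb E_\psi\,\mathbf W_{v,\psi}\mathbf z=\mathbf 0,\qquad\mathbb E_\psi\|\mathbf W_{v,\psi}\mathbf z\|_2^2\le\frac{\Delta^2}{b^2}\|\bar{\mathbf z}_v\|_2^2.\tag{7}
$$

### B.3 Verification

*Item 1.* If $\mathbf z$ is the unit vector at $(u,l)$, then $\|\bar{\mathbf z}_v\|_2\le\Pr(u\mid v)$. Moreover $\sum_v\Pr(u\mid v)=|V|/|U|$. By (7), the squared norm of this column is at most
$$
|\mathcal P|\frac{\Delta^2}{b^2}\sum_v\Pr(u\mid v)^2\le\frac{K\Delta^2}{b^2t}.
$$
In (6), cross terms vanish on averaging over $\mathbf s$. The squared weighted norm of the column of $\mathbf W_0$ is thus at most $\kappa+\kappa w_0^2/(\alpha^2b^2|U|)$. Since $|U|\ge t$, both bounds are at most $\varepsilon$ for a large constant $t$.

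*Items 2 and 3.* By (7) and Jensen's inequality, the relaxed objective of $\mathcal I'$ is at least $N\,R(\frac1N\sum_j\mathbf x^j)\ge Nr$.

For the upper bounds, take any labeling $l$ of $U$. Let $\mathbf z_u$ have the single nonzero entry $b$, at position $l(u)$. Then $m(\mathbf z)=1$, and $\langle\mathbf s,\pi_e\mathbf z_u\rangle$ is centered and bounded by $b$. By (H6), the expectation in (6) is at most $\alpha^2(1+Lb^2/2)$. In both settings, therefore,
$$
G(\mathbf z)+f_0(\mathbf W_0\mathbf z)\le|U|(g(b)+Y)\le N\varepsilon/2.
$$
Now set
$$
\mathbf x^{v,\psi}=\bar{\mathbf c}+\sum_\xi\frac{\bar z_v(\xi)}b\big(\mathbf c^{\psi(\xi)}-\bar{\mathbf c}\big).
$$
Then $\mathbf{Ax}^{v,\psi}+\mathbf W_{v,\psi}\mathbf z=\mathbf A\bar{\mathbf c}$. The vector $\bar{\mathbf z}_v/b$ is nonnegative with sum at most one, so $\mathbf x^{v,\psi}$ is a convex combination of the $\mathbf c^k$. Each coefficient averages to $1/q$ over $\psi$. By convexity of $g^{\star\star}$ and Lemma 2(i), the relaxed objective at this point is at most $N(r+\varepsilon)$.

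If $l$ extends to a labeling satisfying every edge, then $\mathbf x^{v,\psi}=\mathbf c^{\psi(l(v))}$. The same bound then holds for the objective (4) itself.

*Item 4.* Suppose that the value of the game is at most $\delta$. It suffices to consider points where (4) is at most $Np$. All its terms are nonnegative, so the premise of (5) holds. Lemma 4 gives $\mathbb E\|\bar{\mathbf z}_v\|_2\le\theta$. By (7), the average of $\|\mathbf W_j\mathbf z\|_2$ over the $N$ copies is at most $\Delta\theta/b$. Applying Lemma 2(ii) to each copy, we find that (4) is at least
$$
N\big(p-\varepsilon/2-C_0\Delta\theta/b\big)=N(p-\varepsilon).\qquad∎
$$

## Appendix C. Proof of Theorem 2

Let $\eta=\varepsilon/4$. A closed convex function of one variable is continuous on its domain. By Lemma 1, the function $g^{\star\star}(t)/|t|$, extended by $\tau$ at $0$, is therefore continuous on $J$. Choose $\mathcal T$ so that this function varies by at most $\eta\tau/2$ on each cell, and so that each cell has length at most $\eta\tau/L$. Let $t_{\min}$ be the smallest magnitude of a nonzero grid point, and take $Q\ge\lambda/(\eta\tau t_{\min})$.

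*Quantization.* No cell has $0$ in its interior. Hence $\mathbb E|\tilde x_i|=|\hat x_i|$, and
$$
\operatorname{Var}\tilde x_i\le\frac{\eta\tau}L|\hat x_i|,\qquad\mathbb E\,g^{\star\star}(\tilde x_i)\le g^{\star\star}(\hat x_i)+\frac{\eta\tau}2|\hat x_i|.
$$
By (H6), independence and (3), we have $\mathbb Ef(\mathbf A\tilde{\mathbf x})\le f(\mathbf A\hat{\mathbf x})+\frac L2\sum_i\operatorname{Var}\tilde x_i$. Since $\tau\|\hat{\mathbf x}\|_1\le R(\hat{\mathbf x})$, it follows that
$$
\mathbb E\,R(\tilde{\mathbf x})\le(1+\eta)R(\hat{\mathbf x}).\tag{8}
$$

*Symmetrization.* Condition on $\tilde{\mathbf x}$ and delete the columns where it vanishes. If none remains, (9) below is immediate. Otherwise, let $\Pi$ be a uniform permutation that fixes each element of $\mathcal S_1$ and preserves each class $\mathcal K_t$. Consider the objective
$$
F^{\mathrm{sym}}(\mathbf x)=\mathbb E_\Pi F(\Pi\mathbf x)=\mathbb E_\Pi f(\mathbf A\Pi\mathbf x)+G(\mathbf x).
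$$
It defines a $\Phi$-instance, with one row for each pair of a permutation and an original row. Indeed, the squared weighted norm of each of its columns is an average of squared weighted norms of columns of $\mathbf A$.

Since $\Pi\tilde{\mathbf x}=\tilde{\mathbf x}$, the relaxation of this instance has value at most $R(\tilde{\mathbf x})$. By definition of $\Gamma$, some $\mathbf x^\circ$ satisfies $\mathbb E_\Pi F(\Pi\mathbf x^\circ)\le\Gamma R(\tilde{\mathbf x})$.

Let $k_t$ count the nonzero entries of $\mathbf x^\circ$ in $\mathcal K_t$. Let $\mathcal S^\circ$ consist of $\mathcal S_1$ and the first $k_t$ elements of each class, in the orders drawn at step 2. Then $\mathcal S^\circ$ has the same law as $\mathcal S_1\cup\operatorname{supp}(\Pi\mathbf x^\circ)$. As $P(\mathcal S_1\cup\operatorname{supp}\mathbf x)\le F(\mathbf x)+\lambda|\mathcal S_1|$ for every $\mathbf x$, we get
$$
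\mathbb E\big[P(\mathcal S^\circ)\mid\tilde{\mathbf x}\big]\le\Gamma R(\tilde{\mathbf x})+\lambda|\mathcal S_1|.\tag{9}
$$

*Enumeration.* Let $j_t$ be the smallest nonnegative integer with $j_t|\mathcal K_t|/Q\ge k_t$. The corresponding set in step 3 contains $\mathcal S^\circ$ and has at most $\sum_t|\mathcal K_t|/Q$ further elements. Each of them increases $P$ by at most $\lambda$. Since $\sum_t|\mathcal K_t|\le R(\tilde{\mathbf x})/(\tau t_{\min})$, the total increase is at most $\eta R(\tilde{\mathbf x})$.

Finally, $\lambda|\mathcal S_1|\le\eta R(\hat{\mathbf x})$ by the definition of $J$, and a minimizer of the refit on $\mathcal S$ satisfies $F\le P(\mathcal S)$. Combining these facts with (8), (9) and $\Gamma\ge1$ gives
$$
\mathbb E\,F(\mathbf x^{\mathrm{out}})\le\big[(\Gamma+\eta)(1+\eta)+\eta\big]R(\hat{\mathbf x})\le(1+4\eta)\,\Gamma R(\hat{\mathbf x}).\qquad∎
$$

## Appendix D. Proof of Theorem 4

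### D.1 Upper Bound

We use a variant of Maurey's sampling argument (see [19]) in which the loss may also grow by a multiplicative factor.

**Lemma 5.** *Let $\rho\ge1$ and $L'>0$. Suppose that $\mathbb E\varphi(w+Z)\le\rho\varphi(w)+\frac{L'}2\mathbb EZ^2$ for all $\varphi\in\Phi$, all $w$, and all centered finitely supported $Z$. Then, for $0<b<\lambda/\tau$,*
$$
\Gamma\le\max\Big\{\rho,\ 1+\frac1\tau\Big(\frac\lambda b+\frac{L'b}2\Big)\Big\}.
$$
*In particular $\Gamma<\infty$, since $(\rho,L')=(1,L)$ is admissible.*

*Proof.* Let $\hat{\mathbf x}$ minimize $R$, and draw independent variables $X_i$ as follows. If $|\hat x_i|\ge b$, set $X_i=\hat x_i$. Otherwise set $X_i=b\operatorname{sign}\hat x_i$ with probability $|\hat x_i|/b$, and $X_i=0$ with the remaining probability. In both cases,
$$
\mathbb EX_i=\hat x_i,\qquad\Pr(X_i\ne0)\le|\hat x_i|/b,\qquad\operatorname{Var}X_i\le b|\hat x_i|.
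$$
Lemma 1 gives $h(b)\le\tau b$, and hence $\mathbb Eh(X_i)\le g^{\star\star}(\hat x_i)$. Using (3),
$$
p\le\mathbb EF(\mathbf X)\le\rho f(\mathbf A\hat{\mathbf x})+\sum_i\Big[g^{\star\star}(\hat x_i)+\Big(\frac\lambda b+\frac{L'b}2\Big)|\hat x_i|\Big].
$$
We conclude with $|\hat x_i|\le g^{\star\star}(\hat x_i)/\tau$. ∎

By symmetry it suffices to treat $\varphi(w)=\log(1+\mathrm e^{-w})$. For large $\chi$, set
$$
\rho=\frac\chi{\sqrt{\log\chi}},\qquad w_1=\log\chi-2\log\log\chi,\qquad H=w_1-\log2.
$$
We claim that $\varphi(w-t)\le\rho\varphi(w)+t^2/(4H)$ for all real $w$ and $t$. Note that $w_1\le\log\rho$, and that $t\le H+t^2/(4H)$ for all $t$.

- If $t\le\log\rho$, then $\varphi(w-t)\le\log(1+\rho\mathrm e^{-w})\le\rho\varphi(w)$.
- If $t>\log\rho$ and $w\ge w_1$, then $\varphi(w-t)\le\varphi(w_1-t)\le t-H\le t^2/(4H)$.
- If $t>\log\rho$ and $w<w_1$, then $\varphi(w-t)\le\varphi(w)+t\le\varphi(w)+H+t^2/(4H)$. Moreover $(\rho-1)\varphi(w)\ge(\rho-1)\mathrm e^{-w_1}/2\sim\frac12(\log\chi)^{3/2}$, which exceeds $H$ for large $\chi$.

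Apply Lemma 5 with $L'=1/(2H)$ and $b=2\sqrt{\lambda H}$, which is less than $\lambda/\tau=\sqrt\lambda\,\chi$ for large $\chi$. This gives
$$
\Gamma\le\max\{\rho,\ 1+\chi/\sqrt H\}=(1+o(1))\,\chi/\sqrt{\log\chi}.
$$

### D.2 Lower Bound

Fix $\chi\ge2$ and $\eta\in(0,1)$. Let $w=\log\chi$, $\omega=\lambda/w$ and $a=\omega^{-1/2}$. The ratio $\varphi((1-\eta)\beta)/\varphi(\beta)$ tends to infinity with $\beta$. We can therefore choose $\beta,\omega_0>0$ such that
$$
\omega_0\varphi(\beta)\le\eta\omega/\chi,\qquad\omega_0\varphi((1-\eta)\beta)\ge\omega.
$$
With $s=\frac an\sum_ix_i$, consider the loss
$$
f(\mathbf{Ax})=n\omega_0\,\varphi(\beta s)+\omega\sum_{i=1}^n\varphi(ws-ax_i).
$$

*The relaxation.* Take $x_i=1/a$ for all $i$, so that $s=1$. Since $1/a<\lambda/\tau$, Lemma 1 gives $g^{\star\star}(1/a)=\tau/a=\omega\sqrt w/\chi$. Also $\varphi(w-1)\le\mathrm e/\chi$. Hence
$$
r\le n\omega\,(\eta+\mathrm e+\sqrt w)/\chi.
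$$

*The optimum.* If $s\le1-\eta$, the first term of the loss is at least $n\omega$. Otherwise, write $y_i=ax_i$ and use $\varphi(t)\ge[-t]_+$ to get
$$
g(x_i)+\omega\varphi(ws-y_i)\ge\omega\big(w\|y_i\|_0+[y_i-ws]_+\big)\ge\frac{\omega\,y_i}{\max(1,s)}.
$$
The last inequality is trivial for $y_i\le0$. For $y_i>0$ it follows from $y_i\le ws+[y_i-ws]_+$. Since $\sum_iy_i=ns$, summing gives $F\ge n\omega\min(1,s)$. In all cases, $p\ge(1-\eta)n\omega$.

*Normalization.* Each column has squared weighted norm
$$
\Big(1-\frac wn\Big)^2+\frac{(n-1)w^2}{n^2}+\frac{\omega_0\beta^2a^2}n,
$$
which tends to $1$ as $n\to\infty$. Multiply all weights by $1-\eta$ and take $n$ large, so that (3) holds strictly. This does not increase $r$, and it multiplies $p$ by a factor of at least $1-\eta$.

Both values depend continuously on the weights and the matrix, because their minimizers satisfy $\tau\|\mathbf x\|_1\le f(\mathbf 0)$. We may thus approximate the data by rationals. Letting $\eta\to0$ gives
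$$
\Gamma\ge\frac\chi{\mathrm e+\sqrt{\log\chi}},
$$
which matches the upper bound. ∎
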